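\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\top}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{RelWalk without Orthogonality or Concentration --\\
An Optimal Low-Rank Correction for Knowledge Graph Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The RelWalk theorem \citep{relwalk} expresses the log-probability of a triple in a
knowledge graph as a squared norm of embeddings plus a constant. For $n$ entities in
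$d$ dimensions its error is $O(1/\sqrt n)+\widetilde O(1/d)+O(\eta)$, where
$\eta/\sqrt d$ is the step size of a latent random walk. It requires Gaussian entity
vectors and orthogonal relation matrices. We remove both requirements and assume only
that the transformed vectors have length $O(\sqrt d)$. We prove that, when the constant
is replaced by an inner product of $D\le d$ additional coordinates, the error for every
triple is
\[
 O\Big(\big(1/D+\eta/\sqrt D\big)\min\big\{1,\sqrt{\log n/D}\big\}\Big).
\]
At $D=d$ this is $O(\sqrt{\log n}\,(d^{-3/2}+\eta/d))$. We prove a matching lower bound
for large $D\le d/2$ and $n\ge(2D)^6$. Moreover, even under the original hypotheses, no
bilinear score of dimension $O(d)$ can improve the exponent $3/2$.
\end{abstract}

\section{Introduction}

A knowledge graph (KG) records facts as triples $(h,R,t)$, each stating that a relation
$R$ links a head entity $h$ to a tail entity $t$. Many true triples are absent from any
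given KG. Knowledge graph embedding (KGE) methods look for them by representing entities
and relations numerically and ranking candidate triples with a scoring function.

Most scoring functions are chosen for their geometric appeal. The RelWalk score of
\citet{relwalk} is instead derived from a generative model, in which a slowly moving
latent vector emits the head and then the tail. Their main theorem states that
\begin{equation}\label{eq:old}
 \log p(h,t\mid R)=\frac{|R_1\T h+R_2\T t|^2}{2d}-2\log Z\pm\epsilon ,
\end{equation}
where $h,t\in\R^d$ embed the entities, the matrices $R_1,R_2$ embed the relation, and
$|\cdot|$ is the Euclidean norm. The proof treats two partition functions as a single
constant $Z$. To justify this, it draws the entity vectors independently from a
spherical Gaussian prior and takes $R_1,R_2$ to be orthogonal.

These hypotheses leave out much of the structure that one expects in a KG. Entities of
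the same type form clusters, and a relation may attend to a few directions and ignore the
rest. \citet{relwalk} themselves report lower accuracy on relations whose matrices are
further from orthogonal or whose partition functions vary more. We therefore ask what
the model implies for \emph{arbitrary} entity vectors and relation matrices.

We show that the RelWalk score is still the correct leading term, and that everything it
misses is close to a matrix of low rank. Specifically, replacing $-2\log Z$ by an inner
product of $D$ relation-specific coordinates gives an error of order
$\sqrt{\log n}\,(D^{-3/2}+\eta/D)$ for all pairs of entities (Theorem~\ref{th:main}).
No prior, isotropy, orthogonality or concentration is assumed. With $D=d$, the
$1/\sqrt n$ term in the error of \eqref{eq:old} disappears, and the other two terms
shrink by factors of $\sqrt d$ and $d$, up to logarithms.

We then construct embeddings from this result. For a bounded number of relations,
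formula \eqref{eq:old} itself holds with the smaller error, for new entity vectors and
orthogonal matrices of dimension $O(d)$. For many relations, the additional coordinates
can be shared at a slower rate. Finally, we prove that additional coordinates are
necessary and that our trade-off between their number and the error is optimal
(Theorem~\ref{th:lower}). Our aim throughout is to determine rates, and we report no
experiments.

\section{Related Work}

Earlier work bears on two questions: (a) when a random walk model admits a closed-form
score, and (b) how well a matrix can be approximated entry by entry at low rank.

The random walk model and its analysis through concentration of the partition function
are due to \citet{arora}. This analysis was extended to $k$-way co-occurrences by
\citet{kway}, to syntactic composition by \citet{frandsen}, and to KGs by
\citet{relwalk}. \citet{khalife} weakened the conditions for concentration, still for
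random vectors that are symmetric about the origin. On the other hand, \citet{mu} found
that learnt word vectors have a common mean and a few dominant directions. The closest
result we know for deterministic vectors is Theorem~3.4 of \citet{xu}. It concerns
pointwise mutual information under a Gaussian autoregressive walk, and assumes that the
embedding matrix is incoherent and well conditioned. In our notation its error is of
order $\lambda^2$, where $\lambda$ is the top eigenvalue of $n^{-1}\sum_h hh\T$. That
bound tends to zero only for vectors of typical length $o(\sqrt d)$.
Table~\ref{tbl:compare} summarises the guarantees for the KG model.

For (b), random projection approximates a matrix of bounded factorisation norm at rank
$D$ with entrywise error $O(\sqrt{\log n/D})$ \citep{srebro}. \citet{udell} and
\citet{budzinskiy} applied this to matrices generated by smooth functions, and the latter
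explains why constants free of the latent dimension need special structure.
\citet{modell} studied the entrywise error of spectral truncation for kernel matrices.
We use both of these standard tools, one after the other. Our main task is to prove the
dimension-free trace-norm bounds that make truncation gain a further factor of $1/D$.
Our first lower bound uses an encoding argument in the spirit of \citet{larsen} and
\citet{alonklartag}.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Result & Entities & Relations & Added to the score & Error\\ \midrule
\citet{relwalk} & Gaussian & orthogonal & constant
 & $n^{-1/2}+\widetilde O(1/d)+\eta$\\
Corollary~\ref{cor:prior} & Gaussian & norm $\le1$ & constant, shift & $1/d+\eta$\\
Theorem~\ref{th:main}, $D=d$ & arbitrary & arbitrary & $d$ coordinates
 & $\sqrt{\log n}\,(d^{-3/2}+\eta/d)$\\
\bottomrule
\end{tabular}
\caption{Order of the error in $\log p(h,t\mid R)$. In every row the transformed entity
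vectors have length $O(\sqrt d)$ and the walk has step size at most $\eta/\sqrt d$.}
\label{tbl:compare}
\end{table}

\section{Relational Walk without Concentration}\label{sec:model}

Let $\cV$ be a set of $n\ge2$ entities, and write $h\in\R^d$ also for the vector of the
entity $h$. A relation $R$ is given by matrices $R_1,R_2\in\R^{d\times d}$. Let $c,c'$ be
consecutive knowledge vectors of the walk. The model of \citet{relwalk} is
\begin{equation}\label{eq:model}
 p(h,t\mid R)=\E_{c,c'}\left[
 \frac{\exp(h\T R_1c)}{\sum_{h'\in\cV}\exp({h'}\T R_1c)}\cdot
 \frac{\exp(t\T R_2c')}{\sum_{t'\in\cV}\exp({t'}\T R_2c')}\right].
\end{equation}
We make two assumptions, with parameters $\kappa\ge1$ and $0\le\eta\le1$.
\begin{itemize}
\item[(A1)] $|R_1\T h|\le\kappa\sqrt d$ and $|R_2\T h|\le\kappa\sqrt d$ for all $h\in\cV$.
\item[(A2)] Each of $c,c'$ is uniform on the unit sphere, and $|c-c'|\le\eta/\sqrt d$.
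\end{itemize}
The proof of \eqref{eq:old} also uses the length bound (A1). Assumption (A2) is the slow
walk of \citet{arora}. \citet{relwalk} state slowness without the factor $1/\sqrt d$, but
their proof needs $\sqrt d\,|c-c'|$ to be small and carries an error term for it. We
display that term as $O(\eta)$. The matrices $R_1,R_2$ may be singular and may depend on
the entity vectors in any way. Throughout, $C$ denotes a positive constant that depends
only on $\kappa$ and may change from line to line.

It is convenient to rescale. Put $a_h=R_1\T h/\sqrt d$, $b_t=R_2\T t/\sqrt d$,
$x=\sqrt d\,c$ and $x'=\sqrt d\,c'$, so that $|a_h|,|b_t|\le\kappa$ and $|x-x'|\le\eta$.
Define
\[
 Z_1(y)=\frac1n\sum_he^{\ip{a_h}{y}},\qquad Z_2(y)=\frac1n\sum_te^{\ip{b_t}{y}},\qquad
 f=\frac1{Z_1Z_2}.
\]
The part of the probability that the RelWalk score does not explain is the matrix
\begin{equation}\label{eq:X}
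 X_{ht}=n^2p(h,t\mid R)\,e^{-|a_h+b_t|^2/2}.
\end{equation}
Formula \eqref{eq:old} says that $X$ is nearly constant. In general we compare $X$ with
\[
 H_{ht}=H(a_h+b_t),\qquad H(u)=\E f(g+u),\qquad g\sim\mathcal N(0,I_d).
\]

We need a measure of how compressible a matrix is. For an operator $K$, let $\|K\|_{S_q}$
be the $\ell_q$ norm of its singular values. For a real matrix $M$ and
$q\in\{1,2,\infty\}$, define
\[
 \Gamma_q(M)=\min\big\{\|K\|_{S_q}:\ M_{ht}=\ip{\phi_h}{K\psi_t},\
 |\phi_h|\le1,\ |\psi_t|\le1\ \text{ for all }h,t\big\}.
\]
The features $\phi_h,\psi_t$ lie in arbitrary real Hilbert spaces. Restricting to their
spans shows that finite dimensions suffice and that the minimum is attained.
$\Gamma_\infty$ is the usual factorisation norm $\gamma_2$. The next lemma takes the
place of the concentration lemma.

\begin{lemma}[\textbf{Decomposition Lemma}]\label{lem:dec}
Under (A1) and (A2), all entries of $X$ and $H$ lie in $[1/C,C]$. Moreover, there is
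$d_0=d_0(\kappa)$ such that for $d\ge d_0$ we have $X=H+W+E$ with
\[
 \Gamma_1(H)\le C,\qquad\Gamma_2(W)\le C\eta,\qquad
 \Gamma_\infty(E)\le C\big(1/d+\eta/\sqrt d\big).
\]
\end{lemma}

Here $H$ accounts for the variation of the partition functions, $W$ for the step of the
walk, and $E$ for the difference between the sphere and a Gaussian. The lemma is proved
in Appendix~\ref{app:dec}. It leads to our main theorem.

\begin{theorem}\label{th:main}
Assume (A1) and (A2). For every integer $1\le D\le d$ there are vectors
$\xi_h,\zeta_t\in\R^D$, depending on $R$, such that for all $h,t\in\cV$
\begin{equation}\label{eq:main}
 \log p(h,t\mid R)=\frac{|R_1\T h+R_2\T t|^2}{2d}+\xi_h\T\zeta_t\pm C\epsilon_D,
\end{equation}
where
\begin{equation}\label{eq:rate}
 \epsilon_D=\Big(\frac1D+\frac{\eta}{\sqrt D}\Big)
 \min\Big\{1,\sqrt{\frac{\log n}{D}}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
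We must approximate the entrywise logarithm of $X$. Since $X$ need not be close to a
constant, the power series of the logarithm can diverge. We split the rows and columns
into a bounded number of groups and expand separately on each block. The powers of a
block involve only symmetric tensors, and this makes the series converge in $S_1$ or
$S_2$. It follows that $\log X$ is a sum of three matrices obeying the three bounds of
Lemma~\ref{lem:dec}. Keeping about $D/3$ singular directions of each of the first two
leaves a remainder with $\Gamma_\infty\le C(1/D+\eta/\sqrt D)$. A random projection of
the remainder to about $D/3$ dimensions supplies the second factor in \eqref{eq:rate}.
The full proof is in Appendix~\ref{app:main}.
\end{proof}

For example, when $\eta=0$, accuracy $\epsilon\ge C/d$ needs only $O(1/\epsilon)$
additional coordinates, however large $n$ and $d$ are. When the hypotheses of
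\eqref{eq:old} hold, subtracting \eqref{eq:old} from \eqref{eq:main} shows that
$\xi_h\T\zeta_t$ equals $-2\log Z$ up to the two errors. The new term is thus a
refinement of the old constant.

\section{Constructing KG Embeddings}\label{sec:construct}

Consider a KG with $m$ relations, each satisfying (A1) and (A2). We first absorb the
correction into the embeddings, which restores the exact form of \eqref{eq:old}. The
results of this section are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:lift}
Let $1\le D\le d$ and $\hat d=2d+4m(D+1)+4$. There are vectors $\hat h\in\R^{\hat d}$, one
per entity, orthogonal matrices $\hat R_1,\hat R_2$ for each relation, and one constant
$Z$, such that for all triples
\[
 \log p(h,t\mid R)=\frac{|\hat R_1\T\hat h+\hat R_2\T\hat t|^2}{2\hat d}
 -2\log Z\pm C\epsilon_D .
\]
\end{corollary}

The probability on the left is that of the original model \eqref{eq:model}. Therefore the
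log-likelihood ratio of two triples is a difference of RelWalk scores up to
$2C\epsilon_D$. This is the property from which \citet{relwalk} derive their margin loss.

\subsection{Sharing Coordinates across Relations}

The dimension in Corollary~\ref{cor:lift} is linear in $m$. At the price of a slower
rate, the additional coordinates can be made common to all relations. The factor $Z^{-2}$
then becomes a bilinear form.

\begin{corollary}\label{cor:share}
Suppose that $|h|\le\kappa\sqrt d$ for all entities, that all relation matrices have
operator norm at most $1$, and that (A2) holds. There is $C_0=C_0(\kappa)$ such that, if
$C_0\log(nm)\le D\le d$, there are $\xi_h,\zeta_t\in\R^D$ independent of $R$ and matrices
$M_R\in\R^{D\times D}$ with
\[
 \log p(h,t\mid R)=\frac{|R_1\T h+R_2\T t|^2}{2d}+\log\big(\xi_h\T M_R\zeta_t\big)
 \pm C\sqrt{\frac{\log(nm)}{D}}
\]
for all triples.
\end{corollary}

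This representation has $O(nd+md^2)$ parameters, the same order as RelWalk.

\subsection{The Gaussian Prior without Orthogonality}

Under the original prior, a shift of the score already gives error $O(1/d+\eta)$. This
holds even for non-orthogonal matrices chosen after the entity vectors have been drawn.

\begin{corollary}\label{cor:prior}
Let $d\le n\le e^d$ and $h=s_hg_h$, where $|s_h|\le\kappa$ and the
$g_h\sim\mathcal N(0,I_d)$ are independent. With probability at least $1-2e^{-d}$, for
all $R_1,R_2$ of operator norm at most $1$ and all walks satisfying (A2), there are
$\mu_R\in\R^d$ and $Z_R>0$ such that for all $h,t$
\[
 \log p(h,t\mid R)=\frac{|R_1\T h+R_2\T t+\mu_R|^2}{2d}-2\log Z_R\pm C(1/d+\eta).
\]
\end{corollary}

\section{Optimality of the Correction}

One might hope to do better by choosing $\xi_h,\zeta_t$ differently, or by abandoning the
RelWalk score for another bilinear score. The next theorem, proved in
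Appendix~\ref{app:lower}, limits both options.

\begin{theorem}\label{th:lower}
\begin{itemize}
\item[(a)] There are absolute constants $c_0>0$ and $D_0$ with the following property.
Let $D_0\le D\le d/2$, $n\ge(2D)^6$ and $0\le\eta\le1$. Then some model satisfying (A1)
and (A2), with $\kappa=2$ and $R_1=R_2=I$, has
\[
 \max_{h,t}\Big|\log p(h,t\mid R)-\frac{|h+t|^2}{2d}-\xi_h\T\zeta_t\Big|
 \ge c_0\epsilon_D
\]
for every choice of $\xi_h,\zeta_t\in\R^D$.
\item[(b)] Fix $K\ge1$. Let $n\ge d^5$ entity vectors be drawn independently from
$\mathcal N(0,I_d)$, and let $R_1=R_2=I$ and $c'=c$. With probability tending to $1$ as
$d\to\infty$, every matrix of rank at most $Kd$ differs from $(\log p(h,t\mid R))_{h,t}$
by at least $c_Kd^{-3/2}$ in some entry, where $c_K>0$ depends only on $K$.
\end{itemize}
\end{theorem}

In the range of part (a), the worst-case error is therefore $\Theta(\epsilon_D)$ jointly
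in $D$, $n$ and $\eta$. Taking $D=D_0$ shows that, without a prior, the error of
\eqref{eq:old} need not tend to zero as $n,d\to\infty$, even if we add a shift and a bias
for each entity. Part (b) is set inside the hypotheses of \citet{relwalk}. For $D=d$ the
approximation \eqref{eq:main} has rank at most $2d+2$, so it is optimal there among all
scores of rank $O(d)$, up to the factor $\sqrt{\log n}$.

\section{Conclusion}

We proved that the RelWalk score, supplemented by $D$ coordinates, describes the triple
probabilities of the relational walk for arbitrary bounded embeddings, and we determined
the optimal order of the error. The result has two limitations. We did not optimise the
dependence on $\kappa$, and our proof gives a constant that is triply exponential in
$\kappa^2$, so the bounds are not numerical guarantees at practical dimensions. Also, we
showed that the additional coordinates exist, but did not study how to learn them from
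observed triples.

\appendix

\section{Proof of the Decomposition Lemma}\label{app:dec}

We write $M\circ M'$ for the entrywise product. Quotients and functions of matrices are
also taken entrywise. The norm $|\cdot|$ of a tensor is the Euclidean norm of its entries.
We use the following properties.
\begin{itemize}
\item[(P1)] $\max_{h,t}|M_{ht}|\le\Gamma_\infty(M)\le\Gamma_2(M)\le\Gamma_1(M)$, and
$\Gamma_\infty$ is a norm. If $M_{ht}=\E[F_hG_t]$, then
$\Gamma_\infty(M)\le\max_h\|F_h\|_{L^2}\max_t\|G_t\|_{L^2}$.
\item[(P2)] $\Gamma_q(M\circ M')\le\Gamma_q(M)\Gamma_q(M')$, by taking tensor products.
Also $\Gamma_q(\sum_{i=1}^kM_i)\le k\sum_i\Gamma_q(M_i)$, by taking direct sums and
dividing the features by $\sqrt k$.
\end{itemize}
The even moments of the sphere and the convexity of the exponential give
\begin{align}
 \E e^{\ip vx}&=\sum_{k\ge0}\frac{(|v|^2/2)^k}{k!}\prod_{i=0}^{k-1}\frac1{1+2i/d}
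 \le e^{|v|^2/2}=\E e^{\ip vg},\label{eq:mgf}\\
 1/Z_1(y)&\le e^{-\ip{\bar a}{y}},\qquad1/Z_2(y)\le e^{-\ip{\bar b}{y}},\label{eq:jensen}
\end{align}
where $\bar a,\bar b$ are the averages of the $a_h$ and of the $b_t$. By \eqref{eq:model},
\begin{equation}\label{eq:p}
 n^2p(h,t\mid R)=\E\,\frac{e^{\ip{a_h}{x}+\ip{b_t}{x'}}}{Z_1(x)Z_2(x')}.
\end{equation}
This is at most $C$ by \eqref{eq:mgf}, \eqref{eq:jensen} and the Cauchy--Schwarz
inequality. By Jensen's inequality its logarithm is at least
$-\log\E Z_1(x)-\log\E Z_2(x')\ge-\kappa^2$. The same reasoning applies to
\begin{equation}\label{eq:shift}
 e^{|u|^2/2}H(u)=\E\big[e^{\ip ug}f(g)\big].
\end{equation}
Hence $X_{ht}\in[1/C,C]$, and $H(u)\in[1/C,C]$ for all $|u|\le2\kappa$.

\subsection{Products of Softmax Probabilities}

For a pair $w=(h,t)\in\cV^2$, put $v_w=a_h+b_t$, so that $|v_w|\le L:=2\kappa$. Then
$1/f(y)=n^{-2}\sum_we^{\ip{v_w}{y}}$. Let
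\[
 \pi_w(y)=n^{-2}f(y)e^{\ip{v_w}{y}},\qquad
 \pi_{\mathbf w}=\pi_{w_1}\cdots\pi_{w_j}\quad\text{for }\mathbf w=(w_1,\dots,w_j).
\]
Thus $\sum_w\pi_w(y)=1$. Bounding the factors of $\pi_{\mathbf w}$ separately by
H\"older's inequality would cost $e^{Cj^2}$, which is too large for our series. We obtain
$e^{Cj}$ from the regret bound for online gradient descent \citep{zinkevich}.

\begin{lemma}\label{lem:online}
For every $j\ge0$,
$\sum_{\mathbf w\in(\cV^2)^j}\|\pi_{\mathbf w}(g)\|_{L^4}\le e^{16L^2j}$.
\end{lemma}

\begin{proof}
We use the following consequence of the Pr\'ekopa--Leindler inequality, due to
\citet{maurey}. If measurable functions satisfy $\alpha(y)+\beta(z)\le|y-z|^2/4$ for all
$y,z\in\R^d$, then $\E e^{\alpha(g)}\,\E e^{\beta(g)}\le1$.

Fix $\mathbf w$. The functions $\ell_i=-\log\pi_{w_i}$ are convex and have
$|\nabla\ell_i|\le2L$. Given $y$, set $y_1=y$ and $y_{i+1}=y_i-8\nabla\ell_i(y_i)$, and
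let $P_y(\mathbf w)=\prod_i\pi_{w_i}(y_i)$. Since $y_i$ depends only on
$y,w_1,\dots,w_{i-1}$, we have $\sum_{\mathbf w}P_y(\mathbf w)=1$. For every $z$,
\[
 \ell_i(y_i)-\ell_i(z)\le\ip{\nabla\ell_i(y_i)}{y_i-z}
 =\frac{|y_i-z|^2-|y_{i+1}-z|^2}{16}+4|\nabla\ell_i(y_i)|^2 .
\]
Summing over $i$ and multiplying by $4$ gives
\[
 \big(-4\log P_y(\mathbf w)-64L^2j\big)+4\log\pi_{\mathbf w}(z)\le|y-z|^2/4 .
\]
Maurey's inequality and then Jensen's inequality yield
\[
 \|\pi_{\mathbf w}(g)\|_{L^4}\le e^{16L^2j}\big(\E P_g(\mathbf w)^{-4}\big)^{-1/4}
 \le e^{16L^2j}\,\E P_g(\mathbf w).
\]
Now sum over $\mathbf w$.
\end{proof}

\subsection{The Partition Functions}\label{app:H}

For $\mathbf w$ of length $j$, direct differentiation gives
\[
 \nabla(f\pi_{\mathbf w})=f\pi_{\mathbf w}\sum_w\pi_w\,
 \big(v_{w_1}+\dots+v_{w_j}-(j+1)v_w\big).
\]
By induction,
\begin{equation}\label{eq:deriv}
 \nabla^jf=\sum_{\mathbf w\in(\cV^2)^j}f\pi_{\mathbf w}U_{\mathbf w},\qquad
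 U_{\mathbf w}=\bigotimes_{i=1}^j\big(v_{w_1}+\dots+v_{w_{i-1}}-i\,v_{w_i}\big),
\end{equation}
and $|U_{\mathbf w}|\le(2L)^jj!$. Each derivative of $f\pi_{\mathbf w}$ is bounded by a
multiple of $f(y)\le e^{L|y|}$. We may therefore differentiate under Gaussian expectations
and integrate by parts. For such a function $F$, Bessel's inequality for the Hermite
polynomials of degree $k$ reads
\begin{equation}\label{eq:bessel}
 |\E\nabla^kF(g)|\le\sqrt{k!}\,\|F(g)\|_{L^2}.
\end{equation}

Let $T_{jk}$ be the symmetric tensor $\nabla^{j+k}H(0)=\E\nabla^{j+k}f(g)$, viewed as a
map from $(\R^d)^{\otimes k}$ to $(\R^d)^{\otimes j}$. We treat $j$ derivatives by
\eqref{eq:deriv} and the other $k$ by \eqref{eq:bessel}. The identity
$T_{jk}=\sum_{\mathbf w}U_{\mathbf w}\otimes\E\nabla^k(f\pi_{\mathbf w})(g)$ writes
$T_{jk}$ as a sum of rank-one maps. Hence
\[
 \|T_{jk}\|_{S_1}\le(2L)^jj!\sqrt{k!}\;\|f(g)\|_{L^4}
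 \sum_{\mathbf w}\|\pi_{\mathbf w}(g)\|_{L^4}\le CB^jj!\sqrt{k!},
\]
where $B=2Le^{16L^2}\ge1$. Since $T_{kj}=T_{jk}\T$, we may always assign the smaller index
to \eqref{eq:deriv}. With $l=\max\{j,k\}$ this gives
\[
 \frac{\|T_{jk}\|_{S_1}}{j!\,k!}\le\frac{CB^l}{\sqrt{l!}} .
\]
By \eqref{eq:shift}, $H$ extends to an entire function. Its Taylor series gives
$H(a+b)=\ip{\phi(a)}{K\phi(b)}$ for $|a|,|b|\le\kappa$, where
\[
 \phi(a)=\frac{\sqrt3}{2}\bigoplus_{j\ge0}\Big(\frac{a}{2\kappa}\Big)^{\otimes j},\qquad
 K=\frac43\sum_{j,k\ge0}\frac{(2\kappa)^{j+k}}{j!\,k!}T_{jk}.
\]
Here $|\phi(a)|\le1$ and $\|K\|_{S_1}\le C\sum_l(2l+1)(4\kappa^2B)^l/\sqrt{l!}\le C$.
Thus $\Gamma_1(H)\le C$.

\subsection{From the Sphere to the Gaussian}

Let $\rho\ge0$ be independent of $(x,x')$ with $d\rho^2\sim\chi^2_d$, and realise $g$ as
$\rho x$. Since $|\rho-1|\le|\rho^2-1|$, each moment of $\sqrt d\,|\rho-1|$ is bounded
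uniformly in $d$. Since $\E\rho^2=1$, we also have $1-\E\rho=\frac12\E(\rho-1)^2\le1/d$.
For $s\ge0$ define
\[
 M(s)_{ht}=\E\Big[\frac{e^{s\ip{a_h}{x}}}{Z_1(sx)}\cdot
 \frac{e^{s\ip{b_t}{x}}}{Z_2(sx)}\Big].
\]
By \eqref{eq:shift}, $\E M(\rho)_{ht}=e^{|a_h+b_t|^2/2}H_{ht}$.

The first fraction and its first two derivatives in $s$ are sums of boundedly many
products. Each product has boundedly many factors, of the forms
\[
 \ip{a_h}{x},\qquad e^{s\ip{a_h}{x}},\qquad\frac1{Z_1(sx)},\qquad
 \frac1n\sum_{h'}\ip{a_{h'}}{x}^ie^{s\ip{a_{h'}}{x}}\quad(i=1,2).
\]
For each fixed $q$, these factors have $L^q$ norm at most $Ce^{Cs^2}$, by \eqref{eq:mgf},
\eqref{eq:jensen} and the inequalities of H\"older and Minkowski. The second fraction is
treated in the same way. By (P1), both $M'(s)$ and $M''(s)$ have
$\Gamma_\infty\le Ce^{Cs^2}$. Taylor's formula at $s=1$ gives
\begin{equation}\label{eq:radius}
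 \Gamma_\infty\big(\E M(\rho)-M(1)\big)
 \le C|\E\rho-1|+C\,\E\big[(\rho-1)^2e^{C\rho^2}\big]\le C/d .
\end{equation}
The last step uses the Cauchy--Schwarz inequality and
$\E e^{2C\rho^2}=(1-4C/d)^{-d/2}$, which is bounded for $d\ge d_0(\kappa)$.

\subsection{The Step of the Walk}\label{app:W}

We use the standard Fock space features \citep[see][]{janson}. Let
$\Phi(v)=\bigoplus_{k\ge0}v^{\otimes k}/\sqrt{k!}$, so that
$\ip{\Phi(u)}{\Phi(v)}=e^{\ip uv}$, and let $\cF$ be the closed span of these vectors.
Define the random vector
\[
 Y=f(x)\Big(\frac{Z_2(x)}{Z_2(x')}\,\Phi(x'-x)-\Phi(0)\Big)\in\cF,\qquad
 Y_t=\ip{\Phi(b_t)}{Y}.
\]
The function $\log Z_2$ is $\kappa$-Lipschitz, and
$|\Phi(x'-x)-\Phi(0)|^2\le e^{\eta^2}-1$. Hence $|Y|\le C\eta f(x)$, and each fixed $L^q$
norm of $|Y|$ and of $Y_t$ is at most $C\eta$. Writing $a=a_h$ and $b=b_t$, we get from
\eqref{eq:p}
\begin{align}
 n^2p(h,t\mid R)-M(1)_{ht}&=\E\big[e^{\ip{a+b}{x}}Y_t\big]
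 =\E\big[e^{\ip{a+b}{g}}Y_t\big]+E'_{ht},\label{eq:step}\\
 E'_{ht}&=\E\big[(e^{\ip ax}-e^{\ip ag})\cdot e^{\ip bx}Y_t\big]
 +\E\big[e^{\ip ag}\cdot(e^{\ip bx}-e^{\ip bg})Y_t\big].\nonumber
\end{align}
We have $|e^{\ip ax}-e^{\ip ag}|\le|\rho-1|\,|\ip ax|\,(e^{\ip ax}+e^{\ip ag})$, whose
$L^4$ norm is at most $C/\sqrt d$. The same holds for $b$. So (P1) gives
$\Gamma_\infty(E')\le C\eta/\sqrt d$.

Let $e_u=e^{\ip ug-|u|^2/2}$ and define $W_{ht}=\E[e_{a+b}Y_t]$. Since
$\E[e_ue_v]=e^{\ip uv}$, there is a linear isometry $J:\cF\to L^2$ with $J\Phi(u)=e_u$.
Likewise there is a linear isometry $V:\cF\to\cF\otimes\cF$ with
$V\Phi(v)=\Phi(v/\sqrt2)\otimes\Phi(v/\sqrt2)$. Testing against each $\Phi(v)$ shows that
$V^*(\Phi(\sqrt2a)\otimes\Phi(\sqrt2b))=\Phi(a+b)$. The map
$\mathcal Y:z\mapsto\ip zY$ from $\cF$ to $L^2$ has
$\|\mathcal Y\|_{S_2}^2=\E|Y|^2\le C\eta^2$. Therefore
\[
 W_{ht}=\big\langle\Phi(\sqrt2a)\otimes\Phi(\sqrt2b),\;VJ^*\mathcal Y\,\Phi(b)\big\rangle,
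 \qquad\|VJ^*\mathcal Y\|_{S_2}\le C\eta .
\]
A Hilbert--Schmidt map from $\cF$ to $\cF\otimes\cF$ is an element of $\cF^{\otimes3}$, so
it can be read as a map from $\cF\otimes\cF$ to $\cF$ with the same norm. This represents
$W$ with the bounded features $\Phi(\sqrt2a_h)$ and $\Phi(\sqrt2b_t)\otimes\Phi(b_t)$.
Thus $\Gamma_2(W)\le C\eta$.

Finally, let $G_{ht}=e^{-|a+b|^2/2}$. This is the inner product of the unit vectors
$e^{-|a|^2/2}\Phi(a)$ and $e^{-|b|^2/2}\Phi(-b)$, so $\Gamma_\infty(G)\le1$. By
\eqref{eq:step},
\[
 X=H+W+E,\qquad E=G\circ\big(M(1)-\E M(\rho)+E'\big).
\]
The bound on $E$ follows from \eqref{eq:radius} and (P2). \qed

\section{Proof of the Main Theorem}\label{app:main}

We first show that bounds on $\Gamma_1$ and $\Gamma_2$ survive the logarithm. The
localisation in the proof follows the pattern of the classical Wiener--L\'evy theorem.

\begin{lemma}\label{lem:log}
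Let $q\in\{1,2\}$, and let $F$ be holomorphic on $\{\operatorname{Re}z>0\}$ and real on
$(0,\infty)$. Suppose that $\Gamma_q(M)\le A$ and that all entries of $M$ are at least
$\delta>0$. Then $\Gamma_q(F(M))$ is bounded by a constant depending only on $A$, $\delta$
and $F$.
\end{lemma}

\begin{proof}
Write $M_{ht}=\ip{\phi_h}{K\psi_t}$ as in the definition, and put
$\theta=\delta/24\le A$. Split $K=K_0+K_1$, where $K_0$ carries the singular values
greater than $\theta$. Its rank is $r\le(A/\theta)^q$. Let $\phi^0_h$ and $\psi^0_t$ be
the projections of the features to the ranges of $K_0$ and $K_0^*$. Partition the rows
into at most $(1+4A/\theta)^r$ groups, in each of which the vectors $\phi^0_h$ are within
$\theta/A$ of one another. Do the same for the columns. By (P2) it suffices to treat one
block, since we can extend its features by zero.

Fix an entry $(h_0,t_0)$ of the block and let
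$z_0=\ip{\phi_{h_0}}{K_0\psi_{t_0}}\in[\delta-\theta,A]$. On the block,
\[
 M_{ht}-z_0=\ip{\phi^0_h-\phi^0_{h_0}}{K_0\psi_t}
 +\ip{\phi_{h_0}}{K_0(\psi^0_t-\psi^0_{t_0})}+\ip{\phi_h}{K_1\psi_t}.
\]
Multiply the two differences by $A/\theta$ and $K_0$ by $\theta/A$. Each term then has
features in the unit ball and an operator with $S_\infty$ norm at most $\theta$ and $S_q$
norm at most $A$. A direct sum gives $M_{ht}-z_0=\ip{u_h}{Tv_t}$ with
\[
 |u_h|,|v_t|\le1,\qquad\|T\|_{S_\infty}\le3\theta=\delta/8,\qquad\|T\|_{S_q}\le9A .
\]

Let $B$ be the maximum of $|F|$ within distance $\delta/2$ of $[\delta-\theta,A]$. The
Taylor coefficients $F_k$ of $F$ at $z_0$ are real and satisfy $|F_k|\le B(2/\delta)^k$.
Let $T^{(k)}$ be the restriction of $T^{\otimes k}$ to symmetric tensors. Then
\[
 F(M_{ht})=\sum_{k\ge0}F_k\ip{u_h^{\otimes k}}{T^{(k)}v_t^{\otimes k}} .
\]
This is a representation with features $\bigoplus_k2^{-(k+1)/2}u_h^{\otimes k}$ and
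$\bigoplus_k2^{-(k+1)/2}v_t^{\otimes k}$, which lie in the unit ball, and with operator
$K'=\bigoplus_k2^{k+1}F_kT^{(k)}$. If $s_1,s_2,\dots$ are the singular values of $T$, then
those of $T^{(k)}$ are the products $s_{i_1}\cdots s_{i_k}$ with $i_1\le\dots\le i_k$.
Putting $y_i=(4s_i/\delta)^q\le1/2$, we obtain
\[
 \frac{\|K'\|_{S_q}^q}{(2B)^q}\le\sum_{k\ge0}\ \sum_{i_1\le\dots\le i_k}y_{i_1}\cdots y_{i_k}
 =\prod_i\frac1{1-y_i}\le e^{2\sum_iy_i}\le e^{2(36A/\delta)^q}.\qedhere
\]
\end{proof}

We also need two standard approximation steps.
\begin{itemize}
\item[(P3)] For $q\in\{1,2\}$ and $r\ge1$, there is $M'$ of rank at most $r$ with
$\Gamma_\infty(M-M')\le r^{-1/q}\,\Gamma_q(M)$. It is obtained by keeping the $r$ largest
singular values of $K$.
\item[(P4)] For $r\ge1$, every $n\times n$ matrix $M$ is entrywise within
$C\Gamma_\infty(M)\min\{1,\sqrt{\log n/r}\}$ of a matrix of rank at most $r$
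\citep{srebro}.
\end{itemize}
To see (P4), let $S$ have $r$ rows and independent $\mathcal N(0,1/r)$ entries. The
Johnson--Lindenstrauss estimate says that, for fixed $u,v$ and $0<s<1$,
\begin{equation}\label{eq:jl}
 \Pr\big[|\ip{Su}{Sv}-\ip uv|>s|u||v|\big]\le4e^{-rs^2/8}.
\end{equation}
If $r\ge C\log n$, take a union bound over the $n^2$ pairs $(\phi_h,K\psi_t)$. Otherwise
use the zero matrix.

\begin{proof}[Proof of Theorem~\ref{th:main}]
By \eqref{eq:X}, we must approximate $\log X_{ht}-2\log n$ by a matrix of rank at most
$D$. If $D$ is below a constant depending on $\kappa$, then $\epsilon_D\ge1/C$. In that
case the constant matrix $-2\log n$ suffices, because $|\log X_{ht}|\le C$.

We may thus assume that $d\ge D$ is large. Then Lemma~\ref{lem:dec} applies, and the
entries of $H+W=X-E$ are at least $1/C$. With $Q=W/H$,
\[
 \log X=\log H+\log(1+Q)+\log\Big(1+\frac{E}{H+W}\Big).
\]

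For the first term, Lemma~\ref{lem:log} gives $\Gamma_1(\log H)\le C$.

The same lemma gives $\Gamma_1(1/H)\le C$, so $\Gamma_2(Q)\le C\eta$ by (P2). The matrix
$1+Q=(H+W)/H$ has entries at least $1/C$ and $\Gamma_2(1+Q)\le C$. Apply
Lemma~\ref{lem:log} to $F(z)=(\log z)/(z-1)$, whose singularity at $1$ is removable. This
gives $\Gamma_2(\log(1+Q))\le\Gamma_2(Q)\,\Gamma_2(F(1+Q))\le C\eta$.

Since $\Gamma_2(H+W)\le C$, Lemma~\ref{lem:log} also gives $\Gamma_\infty(1/(H+W))\le C$.
Hence $\Gamma_\infty(E/(H+W))\le C(1/d+\eta/\sqrt d)$, which is at most $1/2$ for large
$d$. Because $\Gamma_\infty$ is a submultiplicative norm, the power series of the
logarithm bounds $\Gamma_\infty$ of the third term by $C(1/d+\eta/\sqrt d)$.

Let $r=\lfloor(D-1)/3\rfloor\ge D/6$, and apply (P3) to the first two terms. As $D\le d$,
this writes $\log X$ as a matrix of rank at most $2r$ plus a remainder with
$\Gamma_\infty\le C(1/D+\eta/\sqrt D)$. Apply (P4) to the remainder and add the constant
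$-2\log n$. The result has rank at most $3r+1\le D$ and entrywise error at most
$C\epsilon_D$. Factorising it gives $\xi_h$ and $\zeta_t$.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}

\subsection{Inner Products That Resist Compression}

\begin{lemma}\label{lem:gram}
There is an absolute constant $\varepsilon>0$ such that the following holds for all large
$N$. Let $k$ be an integer with $\log N\le k\le N$, let $\tau=\sqrt{k/N}$, and let $U$ be
an orthogonal $N\times N$ matrix. There are families $\cA,\cB$ of unit vectors in $\R^N$,
with $|\cA|+|\cB|\le2N^25^k$, such that:
\begin{itemize}
\item[(i)] $|\ip{Ua}{b}|\le4\tau$ for all $a\in\cA$ and $b\in\cB$;
\item[(ii)] no matrix of rank at most $2N/3$ is entrywise within $\varepsilon\tau$ of
$(\ip ab)_{a\in\cA,b\in\cB}$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\cA$ we use a familiar block construction \citep[cf.][]{flm}. Split the coordinates
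into $\lceil N/k\rceil\le2N/k$ blocks of size at most $k$, and let $\cA$ be the union of
$1/2$-nets of the unit spheres of the blocks. We can take $|\cA|\le N5^k$. Write
$Av=(\ip av)_{a\in\cA}$. Considering the block on which $v$ is longest gives
\begin{equation}\label{eq:norming}
 \|Av\|_\infty\ge\tau|v|/3\qquad(v\in\R^N).
\end{equation}
Let $\Omega$ be the set of unit vectors $b$ with $|\ip ab|\le4\tau$ and
$|\ip{Ua}{b}|\le4\tau$ for all $a\in\cA$. By \eqref{eq:mgf} and Markov's inequality, its
complement has normalised measure at most $4N5^ke^{-8k}\le1/2$. Let $\cB$ consist of
$N|\cA|$ independent uniform points of $\Omega$. Then (i) holds.

Fix a subspace $S\subseteq\R^{\cA}$ of dimension at most $2N/3$, and let
$\varepsilon\le1/18$. Say that $b\in\Omega$ \emph{fits} $S$ if $Ab$ is within
$2\varepsilon\tau$ of $S$ in $\ell_\infty$. The $\ell_\infty$ ball of radius $6\tau$ in
$S$ has an $\varepsilon\tau$-net with at most $(13/\varepsilon)^{2N/3}$ points. If $b$
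fits $S$, then $Ab$ is within $3\varepsilon\tau$ of a net point. By \eqref{eq:norming},
the vectors $b$ assigned to one net point form a set of diameter at most $18\varepsilon$.

A subset of the sphere of diameter at most $s\le1$ has measure $\sigma\le2(2s)^{N-1}$.
Indeed, its dilates by factors in $[1-s,1]$ fill at least a fraction $\sigma s$ of the
unit ball, and they lie in a ball of radius $2s$. So a uniform point of $\Omega$ fits $S$
with probability at most
\[
 4(13/\varepsilon)^{2N/3}(36\varepsilon)^{N-1}\le2^{-N},
\]
if $N\ge6$ and $\varepsilon$ is a small enough absolute constant.

Now suppose that a matrix violates (ii). Its entries are at most $5\tau$ in absolute
value. Among its columns choose a basis of the column space with maximal volume. By
Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$.
Round the entries of the basis towards zero to multiples of $\varepsilon\tau/N$, and let
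$S$ be the span of the rounded columns. Then every $b\in\cB$ fits $S$. This $S$ belongs to
a family of at most $(11N/\varepsilon)^{N|\cA|}$ subspaces that does not depend on $\cB$.
Hence (ii) fails with probability at most $(2^{-N}\cdot11N/\varepsilon)^{N|\cA|}$, which
is less than $1$ for large $N$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}(a)}

Let $N=2D\le d$, and let $\Pi$ project $\R^d$ onto its first $N$ coordinates. In this
proof all constants are absolute, and $o(\cdot)$ refers to $N\to\infty$, uniformly in
$d$, $n$ and $\eta$.

\paragraph{The walk.}
Let $P$ rotate each of the first $N/2$ coordinate pairs by the angle
$\vartheta=\eta/(2\sqrt N)$ and fix the other coordinates. Put $x'=Px$ if
$|\Pi x|\le2\sqrt N$, and $x'=x$ otherwise. Since $P$ preserves $|\Pi x|$, this walk
satisfies (A2). For an independent Gaussian $g$, \eqref{eq:mgf} gives
\[
 \E e^{|\Pi x|^2/4}=\E e^{\ip{\Pi g}{x}/\sqrt2}\le\E e^{|\Pi g|^2/4}=2^{N/2}.
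\]
So each of $|\Pi x|$ and $|\Pi g|$ exceeds $2\sqrt N$ with probability at most $e^{-N/2}$.
On $\R^N$ we have $(1-2/N)P-I=\beta P'$, where $P'$ is orthogonal and
\begin{equation}\label{eq:beta}
 \beta=|(1-2/N)e^{i\vartheta}-1|\ge\max\big\{2/N,\ \eta/(4\sqrt N)\big\}.
\end{equation}

\paragraph{The entities.}
Let $k=\lfloor\min\{(\log n)/5,\ c_1N\}\rfloor$, where $c_1\le1/64$ is a small positive
constant chosen below. As $n\ge N^6$, we have $k\ge\log N$ for large $N$. Apply
Lemma~\ref{lem:gram} with $U=P{P'}\T$. The rescaled entity vectors $h/\sqrt d$ include the
\emph{test heads} ${P'}\T a_0$ for $a_0\in\cA$ and the \emph{test tails} $b\in\cB$. There
are at most $2N^2n^{1/3}\le2n/N^2$ of these. The other entities are independent copies of
$v\mathbf 1_{\{|v|\le2\}}$, where $v=\Pi g/\sqrt N$. Thus (A1) holds with $\kappa=2$.

Let $Z_*(x)=\E_ve^{\ip vx}=e^{|\Pi x|^2/(2N)}\ge1$. We bound $Z_1-Z_*$ in $L^2$ over both
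$x$ and the sample, using \eqref{eq:mgf}. The test entities contribute $O(N^{-2})$, and
sampling contributes $O(n^{-1/2})$. Truncating $v$ contributes at most
$\E_v[(1+e^{|v|^2})\mathbf 1_{\{|v|>2\}}]=O(e^{-N/4})$. We can therefore fix a sample with
$\|Z_1(x)-Z_*(x)\|_{L^2}=O(N^{-2})$.

We have $Z_2=Z_1$ and $|1/Z_1-1/Z_*|\le|Z_1-Z_*|/Z_1$. By \eqref{eq:mgf},
\eqref{eq:jensen} and H\"older's inequality, replacing both partition functions in
\eqref{eq:p} by $Z_*$ costs $O(N^{-2})$. Replacing $x'$ by $Px$ then costs $O(e^{-N/4})$.
For a test head $a$ and a test tail $b$, put $s=\ip{Pa}{b}$, so that $|s|\le4\tau\le1/2$
and $|a+P\T b|^2=2+2s$. Rotational invariance in $\R^N$ gives
\begin{equation}\label{eq:F}
 n^2p(h,t\mid R)=F(\sqrt{2+2s})+O(N^{-2}),\qquad F(\lambda)=\E e^{\lambda x_1-y},
\end{equation}
where $y=|\Pi x|^2/N$. By Jensen's inequality, $F\ge1/e$.

\paragraph{Expanding $F$.}
Let $\E_\lambda$ denote expectation under the density $e^{\lambda x_1-y}/F(\lambda)$, so
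that $(\log F)'(\lambda)=\E_\lambda x_1$. Integration by parts on the sphere of radius
$\sqrt d$ gives
\[
 (1-1/d)\,\E[x_1\chi]=\E\big[\partial_1\chi-x_1\ip{x}{\nabla\chi}/d\big]
\]
for smooth $\chi$. Taking $\chi=e^{\lambda x_1-y}$ yields
\[
 \E_\lambda x_1=\lambda-\frac2N\,\E_\lambda x_1
 +\frac1d\,\E_\lambda\big[x_1-\lambda x_1^2+2x_1y\big].
\]
As $N\to\infty$ with $d\ge N$, $x_1$ tends in law to a standard Gaussian and $y\to1$ in
probability. The integrands are uniformly integrable, by \eqref{eq:mgf} and because
$ye^{-y}\le1$. Hence, uniformly for $\lambda\in[1,2]$, both $\E_\lambda x_1$ and
$\E_\lambda[x_1y]$ tend to $\lambda$, and $\E_\lambda x_1^2$ tends to $1+\lambda^2$. With
$\lambda=\sqrt{2+2s}$ we obtain, for $|s|\le1/2$,
\[
 \frac{\mathrm d}{\mathrm ds}\log F(\sqrt{2+2s})=\frac{\E_\lambda x_1}{\lambda}
 =1-\frac2N-\frac{2s}{d}+o(1/N).
\]

\paragraph{Conclusion.}
For $a={P'}\T a_0$ we have $(1-2/N)s-\ip ab=\beta\ip{a_0}{b}$. Integrating the last
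display and using \eqref{eq:F} gives, on all test pairs,
\[
 \log p(h,t\mid R)-\frac{|a+b|^2}{2}
 =\text{const}+\beta\ip{a_0}{b}-\frac{s^2}{d}+o(\tau/N)+O(N^{-2}).
\]
Here $s^2/d\le16\sqrt{c_1}\,\tau/N$ and $\tau\ge N^{-1/2}$. For small $c_1$ and large $N$,
the last three terms total at most $\varepsilon\beta\tau/2$ in absolute value. The matrix
$\xi_h\T\zeta_t-\text{const}$ has rank at most $D+1\le2N/3$. By Lemma~\ref{lem:gram}(ii),
its error on some test pair is at least $\varepsilon\beta\tau/2$. By \eqref{eq:beta} and
the choice of $k$, this is at least $c_0\epsilon_D$. \qed

\subsection{Proof of Theorem~\ref{th:lower}(b)}

Here $b_h=a_h\sim\mathcal N(0,I/d)$. For each $x$, the variable $Z_1(x)$ has mean
$\sqrt e$ and variance at most $e^2/n$. Let $r=\lfloor Kd\rfloor+2d+3$ and fix $2r$ of the
entities. By Markov's inequality and Gaussian tail bounds, the following hold with
probability $1-o(1)$:
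\begin{itemize}
\item $\|Z_1(x)-\sqrt e\|_{L^2}\le d^{-2}$ and $|\bar a|\le1$;
\item among the fixed entities, $1/2\le|a_h|^4\le2$, and $\ip{a_h}{a_t}^2=O(\log d/d)$ for
$h\ne t$.
\end{itemize}
We have $|Z_1^{-2}-e^{-1}|\le|Z_1-\sqrt e|\,(Z_1^{-1}+Z_1^{-2})$. For the fixed entities,
\eqref{eq:mgf}--\eqref{eq:p} therefore give
$n^2p(h,t\mid R)=e^{-1}\E e^{\ip{a_h+a_t}{x}}+O(d^{-2})$. The product in \eqref{eq:mgf}
equals $1-k(k-1)/d+O(k^4/d^2)$. Summing the series, with $z=|a_h+a_t|^2/2$, gives
\[
 \log p(h,t\mid R)=-2\log n-1+z-z^2/d+O(d^{-2}).
\]
Write $z=\alpha_h+\alpha_t+\ip{a_h}{a_t}$ with $\alpha_h=|a_h|^2/2$. The terms free of
$\ip{a_h}{a_t}$ form a matrix of rank at most $3$, and those linear in it form a matrix of
rank at most $2d$. The only other term is $-\ip{a_h}{a_t}^2/d$.

Suppose that a matrix of rank at most $Kd$ approximates $\log p$ with entrywise error
$\epsilon$. Then the $2r\times2r$ matrix $\operatorname{diag}(|a_h|^4)$ is entrywise
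within $d\epsilon+O(\log d/d)$ of a matrix of rank at most $r$. By the Eckart--Young
theorem their Frobenius distance is at least $\sqrt r/2$, so some entry differs by at
least $1/(4\sqrt r)$. For large $d$ this gives $\epsilon\ge c_Kd^{-3/2}$. \qed

\section{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:lift}]
Apply Theorem~\ref{th:main} to each relation. Let $z_h\in\R^{\hat d/2}$ list the vector
$h$, the number $1$, and for each relation the quantities $\xi_h$, $\zeta_h$, $|a_h|^2$
and $|b_h|^2$. Use the one remaining coordinate to give all $z_h$ the same length $\nu$.
The approximation in \eqref{eq:main} equals $z_h\T B_Rz_t$ for a matrix $B_R$. Choose
$\sigma>\max_R\|B_R\|_{S_\infty}$ and put $B=B_R/\sigma$. The Halmos dilation
\[
 \hat R_1=\begin{pmatrix}B&(I-BB\T)^{1/2}\\(I-B\T B)^{1/2}&-B\T\end{pmatrix}
\]
is orthogonal. With $\hat R_2=I$ and $\hat h=(\sigma\hat d)^{1/2}(z_h,0)$, we have
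$|\hat R_1\T\hat h+\hat t|^2/(2\hat d)=\sigma\nu^2+z_h\T B_Rz_t$. Take
$2\log Z=\sigma\nu^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:share}]
Take $C_0$ large, so that in particular $d\ge d_0$. The features of $H$ and $W$ in
Appendices~\ref{app:H} and~\ref{app:W} are weighted direct sums of tensor powers of $a_h$
or $b_t$. We have $a_h^{\otimes j}=(R_1\T)^{\otimes j}(h/\sqrt d)^{\otimes j}$, and
$(R_1\T)^{\otimes j}$ is a contraction. The same holds for $b_t$. Moving these
contractions into the operators gives
\[
 (H+W)_{ht}=\ip{\phi_h}{K_R\psi_t},\qquad\|K_R\|_{S_2}\le C,
\]
with features in the unit ball that do not depend on $R$. We restrict to their spans.

Let $S,S'$ be independent matrices as in \eqref{eq:jl}, with $D$ rows. Put
$\xi_h=S\phi_h$, $\zeta_t=S'\psi_t$ and $M_R=n^{-2}SK_R{S'}\T$. By Gaussian concentration,
each of the events $|S'\psi_t|>2$ and $\|K_R{S'}\T\|_{S_2}>2\|K_R\|_{S_2}$ has probability
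at most $e^{-D/2}$. Outside these events, $|K_R{S'}\T S'\psi_t|\le C$. Apply \eqref{eq:jl}
to $S$ given $S'$, and then to $S'$, with $s=8\sqrt{\log(nm)/D}$. A union bound shows that
with positive probability, for all triples,
\[
 n^2\xi_h\T M_R\zeta_t=\ip{S'K_R\T\phi_h}{S'\psi_t}\pm Cs=(H+W)_{ht}\pm Cs=X_{ht}\pm Cs .
\]
The last step uses $|E_{ht}|\le C/\sqrt d\le Cs$. Since $X_{ht}\ge1/C$ and
$s\le8/\sqrt{C_0}$, we may take logarithms.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prior}]
By Gaussian concentration, with probability at least $1-2e^{-d}$ we have
$|g_h|\le3\sqrt d$ for all $h$, and the matrix with rows $g_h$ has operator norm at most
$\sqrt n+\sqrt d+\sqrt{2d}\le4\sqrt n$. On this event, for all admissible $R_1,R_2$,
assumption (A1) holds with $3\kappa$, and $n^{-2}\sum_w\ip{v_w}{\omega}^2\le C/d$ for
every unit vector $\omega$. We may assume $d\ge d_0$, since otherwise the claim follows
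from $|\log X_{ht}|\le C$.

Let $m_i=\sum_w\pi_w\ip{v_w}{\omega}^i$ for $i=1,2$, so that $m_1^2\le m_2$. Then
$\partial_\omega f=-fm_1$ and $|\partial_\omega^2f|=f|2m_1^2-m_2|\le fm_2$. Since
$(f\pi_w)(y)=n^{-2}f(y)^2e^{\ip{v_w}{y}}$, inequality \eqref{eq:jensen} gives
$\E(f\pi_w)(g+u)\le Cn^{-2}$ for $|u|\le6\kappa$. Hence $\E(fm_2)(g+u)\le C/d$ on this
ball. It follows that $|\partial_\omega^2H|\le C/d$ and, by the Cauchy--Schwarz
inequality, that $(\partial_\omega H)^2\le C/d$. As $H\ge1/C$, the Hessian of $\log H$ has
norm at most $C/d$ there. With $\mu=\nabla\log H(0)$,
\[
 \frac{|u|^2}{2}+\log H(u)=\frac{|u+\mu|^2}{2}+\log H(0)-\frac{|\mu|^2}{2}\pm\frac Cd .
\]
Lemma~\ref{lem:dec} gives $\log X_{ht}=\log H_{ht}\pm C(1/d+\eta)$. Take $u=a_h+b_t$,
$\mu_R=\sqrt d\,\mu$ and $2\log Z_R=2\log n-\log H(0)+|\mu|^2/2$.
\end{proof}

\end{document}
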